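\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\covol}{covol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\X}{\bm{X}}
\newcommand{\one}{\bm{1}_K}
\newcommand{\CE}{\mathcal{L}_{CE}}
\numberwithin{equation}{section}

\title{Geometric Analysis of Unconstrained Feature Models with $d<K$:\\ Self-Duality, Cross-Polytopes and Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural collapse is well understood when the feature dimension $d$ is large enough to hold a regular simplex with one vertex for each of the $K$ classes. We study the unconstrained feature model with cross-entropy loss and weight decay without this assumption. If the bias is not penalized, then for all $d$ and $K$ \emph{every critical point} has collapsed features that agree with the classifier up to scale. A bias penalty adds an explicit error term. We then determine what replaces the simplex in two regimes. For $K=2d$, the nonzero global minimizers are regular cross-polytopes at every weight decay. For $d=8$ and $d=24$, as $K\to\infty$ with the loss of constant order, we find the optimal value and the distribution of the classes, and we prove that the minimizers crystallize locally into the $E_8$ and Leech lattices. For normalized features, every sharp spherical configuration is a global minimizer at every temperature.
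\end{abstract}

\section{Introduction}

Suppose that $N=nK$ training samples are divided equally among $K\ge2$ classes. Sample $i$ of class $k$ has the feature $\bm h_{k,i}\in\R^d$ and the one-hot label $\bm y_k$. The features are the columns of $\bm H\in\R^{d\times N}$. The classifier consists of a matrix $\bm W\in\R^{K\times d}$ with rows $\bm w_k^\top$ and a bias $\bm b\in\R^K$. With the loss $\CE(\z,\bm y_k)=\log\sum_{j}e^{z_j-z_k}$, the unconstrained feature model \cite{MPP,Zhu} is
\begin{equation}\label{main}
\min_{\bm W,\bm H,\bm b} f(\bm W,\bm H,\bm b)=\frac1N\sum_{k=1}^K\sum_{i=1}^n\CE(\bm W\bm h_{k,i}+\bm b,\bm y_k)
+\frac{\lambda_{\bm W}}2\|\bm W\|_F^2+\frac{\lambda_{\bm H}}2\|\bm H\|_F^2+\frac{\lambda_{\bm b}}2\|\bm b\|^2,
\end{equation}
where $\lambda_{\bm W},\lambda_{\bm H}>0$ and $\lambda_{\bm b}\ge0$.

For $d\ge K$, the global minimizers of \eqref{main} exhibit neural collapse \cite{PHD,Zhu}. That is, the features of each class coincide, they are proportional to the classifier (self-duality), and they form a regular simplex. All other critical points are strict saddles, by Zhu et al.\ \cite{Zhu} for $d>K$ and by Gu and Shen \cite{GS} for $d=K$. These landscape results compare \eqref{main} with a convex problem whose nonzero solution has rank $K-1$. That solution is out of reach when $d<K-1$, which is the usual situation in language modeling, retrieval and face recognition. This paper treats that case.

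To state the results, we put the classifier and the features on the same scale:
\[
\bm u_k=\Big(\frac{\lambda_{\bm W}}{n\lambda_{\bm H}}\Big)^{1/4}\bm w_k,\qquad
\bm v_{k,i}=\Big(\frac{n\lambda_{\bm H}}{\lambda_{\bm W}}\Big)^{1/4}\bm h_{k,i},\qquad
\lambda=K\sqrt{n\lambda_{\bm W}\lambda_{\bm H}}.
\]
Let $\bm v_k=\frac1n\sum_i\bm v_{k,i}$ and $\x_k=(\bm u_k+\bm v_k)/2$. For the matrix $\X$ with rows $\x_k^\top$, define
\begin{equation}\label{energy}
E(\X)=\log\min_{\substack{a_1,\dots,a_K>0\\ a_1\cdots a_K=1}}\frac1K\sum_{j,k=1}^Ka_ja_ke^{-\|\x_j-\x_k\|^2/2},
\qquad F(\X)=E(\X)+\frac\lambda K\|\X\|_F^2 .
\end{equation}
Thus $F$ is the energy of $K$ repelling particles with adjustable charges in a quadratic well.

\begin{theorem}\label{thm1}
Let $d$, $K$ and $n$ be arbitrary.
\begin{enumerate}
\item Every critical point of \eqref{main} satisfies $\bm h_{k,1}=\dots=\bm h_{k,n}$ for all $k$, and
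\begin{equation}\label{approx}
\sum_{k=1}^K\|\bm u_k-\bm v_k\|^2\le\frac{\lambda_{\bm b}}{8\sqrt{n\lambda_{\bm W}\lambda_{\bm H}}}\sum_{k=1}^K(q_k-\bar q)^2 .
\end{equation}
Here $q_k=\ell_k+\frac12(\|\bm u_k\|^2+\|\bm v_k\|^2)$, the number $\ell_k$ is the loss of a sample of class $k$, and $\bar q$ is the mean of the $q_k$.
\item If $\lambda_{\bm b}=0$, then every critical point satisfies
\[
\bm h_{k,i}=\sqrt{\frac{\lambda_{\bm W}}{n\lambda_{\bm H}}}\,\bm w_k\quad\text{for all }k,i,\qquad \sum_{k=1}^K\bm w_k=\bm 0 .
\]
\item Let $\lambda_{\bm b}=0$, and identify biases that differ by a constant vector. Then $(\bm W,\bm H,\bm b)\mapsto\X$ is a value-preserving bijection between the critical points of $f$ and those of $F$. It restricts to bijections between local minimizers and between global minimizers.
\end{enumerate}
\end{theorem}

The next two theorems describe the configurations that take the place of the simplex.

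\begin{theorem}\label{thm2}
Assume that $K=2d$, $\lambda_{\bm b}\ge0$ and $0<\lambda<1$. Let $r>0$ be the unique solution of
\begin{equation}\label{radius}
\frac{\sinh r}{\cosh r+d-1}=1-\lambda .
\end{equation}
Then $(\bm W,\bm H,\bm b)$ is a global minimizer of \eqref{main} if and only if
\begin{enumerate}
\item $\bm v_{k,i}=\bm u_k$ for all $k,i$, and $\bm b$ is a constant vector, which is zero if $\lambda_{\bm b}>0$;
\item $\{\bm u_1,\dots,\bm u_K\}=\{\pm\sqrt r\,\bm e_1,\dots,\pm\sqrt r\,\bm e_d\}$ for an orthonormal basis $\bm e_1,\dots,\bm e_d$ of $\R^d$.
\end{enumerate}
For $\lambda\ge1$, every global minimizer has $\bm W=\bm 0$ and $\bm H=\bm 0$.
\end{theorem}

Now let $d=8$ or $d=24$, and let $\Lambda$ be the $E_8$ lattice or the Leech lattice, with covolume one. For a density $\rho>0$, put
\[
\theta(\rho)=\sum_{\x\in\rho^{-1/d}\Lambda}e^{-\|\x\|^2/2},\qquad \varphi(\rho)=\rho\log\theta(\rho),\qquad\varphi(0)=0 .
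\]
By Lemma \ref{lem:theta} below, $\varphi'$ is an increasing bijection of $(0,\infty)$. Let $\varrho$ be its inverse, extended by zero to $(-\infty,0]$. For $\mu>0$, define
\[
\rho_\mu(\z)=\varrho\big(\nu-\mu\|\z\|^2\big),\qquad\text{where $\nu>0$ is determined by }\int_{\R^d}\rho_\mu=1 .
\]
In a finite family $(\bm\xi_j)$ of points, we call the index $k$ \emph{$(R,\varepsilon)$-regular} if the family looks like $\Lambda$ within distance $R$ of $\bm\xi_k$, up to an error $\varepsilon$. Precisely, there are an orthogonal matrix $\bm O$, a set $J\supseteq\{j:\|\bm\xi_j-\bm\xi_k\|\le R\}$ and an injection $\iota:J\to\bm O\Lambda$ such that $\|\bm\xi_j-\bm\xi_k-\iota(j)\|\le\varepsilon$ on $J$, and $\iota(J)$ contains all points of $\bm O\Lambda$ of norm at most $R$.

\begin{theorem}\label{thm3}
Fix $d\in\{8,24\}$ and $\mu>0$. Let $K\to\infty$ with $\lambda=\mu K^{-2/d}$, with $0\le\lambda_{\bm b}=o(K^{-1-4/d})$, and with $n$ arbitrary. Every sequence of global minimizers of \eqref{main} has the following properties.
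\begin{enumerate}
\item The optimal value converges to
\[
e(\mu)=\int_{\R^d}\Big(\varphi(\rho_\mu(\z))+\mu\|\z\|^2\rho_\mu(\z)\Big)\,d\z .
\]
\item The empirical distribution of the points $\z_k=K^{-1/d}\x_k$ converges weakly to $\rho_\mu(\z)\,d\z$.
\item For all $R,\varepsilon>0$, all but $o(K)$ classes $k$ satisfy $\rho_\mu(\z_k)>0$ and are $(R,\varepsilon)$-regular in the family $\big(\rho_\mu(\z_k)^{1/d}\x_j\big)_{j=1}^K$.
\end{enumerate}
\end{theorem}

The classes therefore fill a solid ball. Near almost every class they form a copy of $\Lambda$, and the spacing of this copy grows toward the boundary of the ball. The restriction to special dimensions has a geometric reason: a solution of \eqref{main} for all $K$ and $\lambda$ would solve the sphere packing problem in $\R^d$.

\begin{proposition}\label{packing}
Let $\lambda_{\bm b}=0$, and let $\Delta_d$ be the optimal sphere packing density in $\R^d$. For every $d\ge1$,
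\[
\lim_{K\to\infty}\ \lim_{\lambda\to0}\ \frac{\min f}{K^{2/d}\,\lambda\log(1/\lambda)}=\frac{d}{2(d+2)}\,\Delta_d^{-2/d}.
\]
\end{proposition}

Earlier work on many classes mostly replaces weight decay by normalization. For $d\ge2$ and an inverse temperature $\beta>0$, the normalized model is
\begin{equation}\label{sphere}
\min_{\bm W,\bm H,\bm b}\ \frac1N\sum_{k,i}\CE(\beta\bm W\bm h_{k,i}+\bm b,\bm y_k)+\frac{\lambda_{\bm b}}2\|\bm b\|^2
\quad\text{subject to}\quad\|\bm w_k\|=\|\bm h_{k,i}\|=1 .
\end{equation}
A finite subset of the unit sphere is \emph{sharp} if $m$ inner products occur between its distinct points and it is a spherical $(2m-1)$-design \cite{CK}. Examples are regular polygons, simplices, cross-polytopes, the icosahedron, the $240$ roots of $E_8$ and the $196560$ minimal vectors of the Leech lattice.

\begin{theorem}\label{thm4}
Let $\beta>0$ be arbitrary.
\begin{enumerate}
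\item If $\lambda_{\bm b}=0$, then every global minimizer of \eqref{sphere} satisfies $\bm h_{k,i}=\bm w_k$ for all $k,i$.
\item Suppose that $\mathcal C\subset\R^d$ has $K$ points and is sharp or is the regular $600$-cell. Then the global minimizers of \eqref{sphere} are exactly the points at which $\bm h_{k,i}=\bm w_k$, the bias is constant (zero if $\lambda_{\bm b}>0$), and the $\bm w_k$ form a sharp configuration with the same inner products as $\mathcal C$, or a $600$-cell, respectively. The same holds for the model without bias.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm1}, two of the three properties of neural collapse need neither a large dimension nor global optimality. In particular, for $\lambda_{\bm b}=0$ gradient flow reaches them from \emph{every} initialization. Indeed, the flow conserves $\sum_kb_k$ and therefore stays in a compact set, so it converges to a critical point of the analytic function $f$ \cite{Loj}. If one weight decay is used for all parameters, the factor in \eqref{approx} equals $1/(8\sqrt n)$, and the condition on $\lambda_{\bm b}$ in Theorem \ref{thm3} reads $n/K^{4/d}\to\infty$. We do not claim that local minimizers are global when $d<K-1$.

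The closest earlier results concern \eqref{sphere} without bias. Lu and Steinerberger \cite{LS} showed that the classes equidistribute on the sphere as $K\to\infty$. Jiang et al.\ \cite{Jiang} passed to the limit $\beta\to\infty$, introduced softmax codes, and tied self-duality to a conjectured equivalence with the Tammes problem. They also observed in experiments that weight decay produces features of unequal length, which agrees with Theorem \ref{thm3}. Alcala et al.\ \cite{Alcala} described the limit $\beta\to\infty$ for $d+2\le K\le2d$; at finite $\beta$ they compare softmax codes with each other. Liu et al.\ \cite{Liu} proposed pair energies on the sphere as a replacement for the cross-entropy. Our theorems concern the cross-entropy itself, at fixed weight decay or temperature or at nonvanishing loss, and they allow all competitors.

The proofs use several known ideas. The minimization in \eqref{energy} is symmetric matrix scaling \cite{Sinkhorn,MO}, and it appears in entropic optimal transport \cite{Feydy}. A link between softmax losses and transport is developed in \cite{Shi}. Theorems \ref{thm3} and \ref{thm4} rely on the auxiliary functions of Cohn, Kumar, Miller, Radchenko and Viazovska \cite{CKMRV} and of Cohn and Kumar \cite{CK}. Our localization of the linear programming bound follows \cite{CdCI}, and the passage from distances to even lattices comes from \cite{CE}; see \cite{BRR,CCV} for related stability and uniqueness results. Parts 1 and 2 of Theorem \ref{thm3} use only Proposition \ref{prop:magic}(a). They therefore extend to the triangular lattice in $d=2$, given the auxiliary functions of the recent preprint \cite{Tri}; see also \cite[Proposition 4.1]{FP}.

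\section{Notation}

We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, and $\langle\bm A,\bm B\rangle=\trace(\bm A^\top\bm B)$. The identity matrix is $\bm I_K$ and the all-ones vector is $\one$. The matrices $\bm U,\bm V\in\R^{K\times d}$ have rows $\bm u_k^\top$ and $\bm v_k^\top$. In the rescaled variables,
\begin{equation}\label{rescaled}
Kf=\frac1n\sum_{k,i}\Big(\CE(\bm U\bm v_{k,i}+\bm b,\bm y_k)+\frac\lambda2\|\bm v_{k,i}\|^2\Big)+\frac\lambda2\|\bm U\|_F^2+\frac{K\lambda_{\bm b}}2\|\bm b\|^2 .
\end{equation}
The softmax of a matrix is taken column by column. If $\bm P$ and $\bm P'$ have positive entries and column sums one, then Gibbs' inequality states that $\sum_{j,k}P_{jk}\log(P_{jk}/P'_{jk})\ge0$, with equality only for $\bm P=\bm P'$.

We put $g(\x)=e^{-\|\x\|^2/2}$ and $\widehat p(\bm\xi)=\int p(\x)e^{-2\pi i\langle\x,\bm\xi\rangle}d\x$. The dual of a lattice $\Gamma$ is $\Gamma^*$, and $\Lambda_\rho=\rho^{-1/d}\Lambda$. The cardinality of a set $\mathcal S$ is $\#\mathcal S$.

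\section{Proof of Theorem \ref{thm1}}

We begin with the properties of matrix scaling that all four proofs use. For a symmetric matrix $\bm D\in\R^{K\times K}$ with zero diagonal, define
\begin{equation}\label{scaling}
\mathcal E(\bm D)=\frac1K\min_{\bm a\in(0,\infty)^K}\Big\{\sum_{j,k}a_ja_ke^{-D_{jk}}-\sum_k(1+2\log a_k)\Big\}.
\end{equation}
Minimizing first over a common factor of the $a_k$ shows that $E(\X)=\mathcal E(\bm D)$ for $D_{jk}=\frac12\|\x_j-\x_k\|^2$.

\begin{lemma}\label{lem:scaling}
The minimizer $\bm a$ in \eqref{scaling} exists, is unique and depends smoothly on $\bm D$. It is the only positive vector for which $S_{jk}=a_ja_ke^{-D_{jk}}$ is doubly stochastic. Moreover:
\begin{enumerate}
\item We have $a_k\le1$ and $K\mathcal E(\bm D)=-2\sum_k\log a_k$. If $\bm D\le\bm D'$ entrywise and $\bm D\ne\bm D'$, then $\mathcal E(\bm D)>\mathcal E(\bm D')$.
\item If $\bm P$ is positive, symmetric and doubly stochastic, then
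\[
K\mathcal E(\bm D)\ge-\sum_{j,k}P_{jk}(D_{jk}+\log P_{jk}),
\]
with equality if and only if $\bm P=\bm S$.
\item If $\bm Z\in\R^{K\times K}$ satisfies $D_{jk}=\frac12(Z_{jj}+Z_{kk}-Z_{jk}-Z_{kj})$, then
\[
\sum_k\CE(\bm Z\bm y_k,\bm y_k)\ge K\mathcal E(\bm D),
\]
with equality if and only if the softmax of $\bm Z$ is $\bm S$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the variables $t_k=\log a_k$, the function in \eqref{scaling} is the sum of $\sum_k(e^{2t_k}-1-2t_k)$ and a smooth nonnegative convex function. Hence it is coercive and has a positive definite Hessian. Its gradient is $2(\bm S\one-\one)$. This gives existence, uniqueness and the characterization, and smoothness follows from the implicit function theorem.

In part 1 we have $a_k^2=S_{kk}\le1$, and the formula follows from $\sum_{j,k}S_{jk}=K$. For monotonicity, use the minimizer for $\bm D$ as a competitor for $\bm D'$.

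Since $\log S_{jk}=\log a_j+\log a_k-D_{jk}$, the difference of the two sides in part 2 is $\sum P_{jk}\log(P_{jk}/S_{jk})$. For part 3, let $\bm P$ be the softmax of $\bm Z$ and let $\ell_k=\CE(\bm Z\bm y_k,\bm y_k)$. Then $\log P_{jk}=Z_{jk}-Z_{kk}-\ell_k$. By the symmetry of $\bm S$, we have $\sum S_{jk}(Z_{kk}-Z_{jk})=\sum S_{jk}D_{jk}$, and so
\[
\sum_{j,k}S_{jk}\log\frac{S_{jk}}{P_{jk}}=2\sum_k\log a_k+\sum_k\ell_k .
\]
Both parts now follow from Gibbs' inequality.
\end{proof}

For a configuration $\X$, let $\bm a(\X)$ and $\bm S(\X)$ be the objects of Lemma \ref{lem:scaling} for $D_{jk}=\frac12\|\x_j-\x_k\|^2$. The \emph{lift} of $\X$ is the point
\[
\bm u_k=\bm v_{k,i}=\x_k,\qquad b_k=\log a_k(\X)-\tfrac12\|\x_k\|^2 .
\]
Its logits are $\langle\x_j,\x_k\rangle+b_j=\log S_{jk}-\log a_k+\frac12\|\x_k\|^2$, so their softmax is $\bm S(\X)$.

\begin{lemma}\label{lem:reduce}
Every point satisfies $f(\bm W,\bm H,\bm b)\ge F(\X)+\frac{\lambda_{\bm b}}2\|\bm b\|^2$. Equality holds at lifts.
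\end{lemma}

\begin{proof}
By convexity, replacing $\bm v_{k,i}$ by $\bm v_k$ does not increase \eqref{rescaled}. For $Z_{jk}=\langle\bm u_j,\bm v_k\rangle+b_j$, the matrix in Lemma \ref{lem:scaling}(3) is
\[
D_{jk}=\tfrac12\langle\bm u_j-\bm u_k,\bm v_j-\bm v_k\rangle\le\tfrac12\|\x_j-\x_k\|^2 .
\]
Hence the mean loss is at least $\mathcal E(\bm D)\ge E(\X)$. Also $\frac12(\|\bm u_k\|^2+\|\bm v_k\|^2)\ge\|\x_k\|^2$. At a lift, each of these steps is an equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Take a critical point. The vectors $\bm v_{k,1},\dots,\bm v_{k,n}$ are critical points of the same strictly convex function $\bm v\mapsto\CE(\bm U\bm v+\bm b,\bm y_k)+\frac\lambda2\|\bm v\|^2$. Hence they coincide. Let $\bm P$ be the softmax of $\bm U\bm V^\top+\bm b\one^\top$, and put $\bm t=\one-\bm P\one$. The columns of $\bm P$ sum to one, so $\sum_kt_k=0$. The critical point equations are
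\begin{equation}\label{crit}
\lambda\bm U=(\bm I_K-\bm P)\bm V,\qquad\lambda\bm V=(\bm I_K-\bm P)^\top\bm U,\qquad\bm t=K\lambda_{\bm b}\bm b .
\end{equation}
Let $\bm\Delta=\bm U-\bm V$, with rows $\bm\delta_k^\top$. Subtract the second equation from the first and take the inner product with $\bm\Delta$. This gives
\begin{equation}\label{id1}
\lambda\|\bm\Delta\|_F^2+\langle\bm\Delta,(\bm I_K-\bm P)\bm\Delta\rangle+\sum_{j,k}(P_{jk}-P_{kj})\langle\bm u_j,\bm v_k\rangle=0 .
\end{equation}
The row sums of $\bm P$ are $1-t_k$, so the second term is
\[
\langle\bm\Delta,(\bm I_K-\bm P)\bm\Delta\rangle=\frac12\sum_{j,k}P_{jk}\|\bm\delta_j-\bm\delta_k\|^2+\frac12\sum_kt_k\|\bm\delta_k\|^2 .
\]
For the third term, write $\langle\bm u_j,\bm v_k\rangle=\log P_{jk}-b_j+c_k$ with $c_k=\langle\bm u_k,\bm v_k\rangle+b_k+\ell_k$. We have $\sum_k(P_{jk}-P_{kj})=-t_j$ and $\sum_j(P_{jk}-P_{kj})=t_k$. Therefore the third term equals
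\[
\frac12\sum_{j,k}(P_{jk}-P_{kj})\log\frac{P_{jk}}{P_{kj}}+\sum_kt_k(b_k+c_k).
\]
Since $b_k+c_k+\frac12\|\bm\delta_k\|^2=2b_k+q_k$, equation \eqref{id1} becomes
\begin{equation}\label{id2}
\lambda\|\bm\Delta\|_F^2+\frac12\sum_{j,k}P_{jk}\|\bm\delta_j-\bm\delta_k\|^2+\frac12\sum_{j,k}(P_{jk}-P_{kj})\log\frac{P_{jk}}{P_{kj}}=-\sum_kt_k(2b_k+q_k).
\end{equation}
Every summand on the left is nonnegative. By $\sum_kt_k=0$ and \eqref{crit}, the right side is
\[
-K\lambda_{\bm b}\sum_k\big(2b_k^2+b_k(q_k-\bar q)\big)\le\frac{K\lambda_{\bm b}}8\sum_k(q_k-\bar q)^2 .
\]
This proves part 1.

Now let $\lambda_{\bm b}=0$. Then \eqref{id2} gives $\bm U=\bm V=\X$ and $\bm P=\bm P^\top$. The first equation in \eqref{crit} gives $\one^\top\bm U=\bm 0$. This proves part 2.

Furthermore, $P_{jk}=\sqrt{P_{jk}P_{kj}}=\sqrt{P_{jj}P_{kk}}\,g(\x_j-\x_k)$. By Lemma \ref{lem:scaling}, $\bm P=\bm S(\X)$. The softmax determines $\bm b$ up to a constant, so the critical point is the lift of $\X$. A lift satisfies \eqref{crit} if and only if $(\bm I_K-\bm S(\X))\X=\lambda\X$. On the other hand, differentiating \eqref{scaling} at its minimizer gives
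\[
K\nabla F(\X)=2\lambda\X-2(\bm I_K-\bm S(\X))\X .
\]
This proves the bijection, and Lemma \ref{lem:reduce} shows that it preserves values. If $\X$ minimizes $F$ locally or globally, then its lift does the same for $f$, because $f\ge F$. The converse holds because lifting is continuous and $f=F$ on lifts.
\end{proof}

Since $F$ is continuous and coercive, global minimizers of $f$ exist for $\lambda_{\bm b}=0$. For $\lambda_{\bm b}>0$, the function $f$ is itself coercive.

\begin{proof}[Proof of Proposition \ref{packing}]
Let $M_K$ be the least value of $\frac1K\|\X\|_F^2$ over configurations whose distances are all at least one. For $d=2$, this is the penny-packing problem of \cite{GrS}. Dilate an optimal configuration by $\sqrt{2\log(1/\lambda)}$ and take all $a_k=1$ in \eqref{energy}. We obtain
\[
\min f=\min F\le K\lambda+2\lambda\log(1/\lambda)M_K .
\]
For fixed $K$, Lemma \ref{lem:scaling}(1) then shows that a minimizer of $F$ has $1-a_k^2=O(\lambda\log(1/\lambda))$ for every $k$. For $j\ne k$ we have $a_ja_kg(\x_j-\x_k)\le1-a_k^2$, so $\|\x_j-\x_k\|^2\ge(2-o(1))\log(1/\lambda)$. Hence $\min f/(\lambda\log(1/\lambda))\to2M_K$ as $\lambda\to0$.

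A ball of radius $t$ contains at most $(\Delta_d+o(1))(2t)^d$ points with mutual distances at least one. Thus the $k$-th smallest norm in such a configuration is at least $(\frac12-o(1))(k/\Delta_d)^{1/d}$ as $k\to\infty$. Summing the squares gives $\liminf K^{-2/d}M_K\ge\frac{d}{4(d+2)}\Delta_d^{-2/d}$. For the matching upper bound, take the $K$ centers nearest to the origin in periodic packings whose densities approach $\Delta_d$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

We apply Lemma \ref{lem:scaling}(2) to a matrix $\bm P$ built from a reflection that fixes the columns of $\X$. The left side of \eqref{radius} increases strictly from $0$ to $1$, so $r$ is well defined. Put
\[
\alpha=\frac1{e^r+K-2+e^{-r}},\qquad\gamma=1-e^{-r}.
\]
A \emph{matching matrix} is a symmetric permutation matrix with zero diagonal.

\begin{lemma}\label{lem:entropy}
Let $\bm T\in\R^{K\times K}$ be symmetric and orthogonal, with $\trace(\bm T)=0$ and $\bm T\one=-\one$. Then
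\begin{equation}\label{test}
\bm P=\alpha\big(\one\one^\top+(e^r-1)\bm I_K+\gamma\bm T\big)
\end{equation}
is positive, symmetric and doubly stochastic, and
\[
-\frac1K\sum_{j,k}P_{jk}\log P_{jk}\ge F^\star:=-\log\alpha-(1-\lambda)r .
\]
Equality holds if and only if $-\bm T$ is a matching matrix.
\end{lemma}

\begin{proof}
The entries of $\bm P$ are positive because $T_{jk}\ge-1$ and $\gamma<1$. Its row sums are $\alpha(K+e^r-1-\gamma)=1$. For $c\ge1$ and $t\ge-1$, Taylor's formula gives
\begin{align*}
(c+\gamma t)\log(c+\gamma t)&=c\log c+\gamma(1+\log c)t+\gamma^2t^2\int_0^1\frac{1-s}{c+\gamma ts}\,ds\\
&\le c\log c+\gamma(1+\log c)t+\kappa t^2,
\end{align*}
where $\kappa=\gamma^2\int_0^1\frac{1-s}{1-\gamma s}\,ds=\gamma-re^{-r}$. Equality holds exactly when $t=0$ or $(c,t)=(1,-1)$.

Apply this with $t=T_{jk}$, taking $c=e^r$ on the diagonal and $c=1$ elsewhere. The assumptions give
\[
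\sum_kT_{kk}=0,\qquad\sum_{j\ne k}T_{jk}=-K,\qquad\sum_{j,k}T_{jk}^2=K .
\]
Therefore
\[
\frac1K\sum_{j,k}P_{jk}\log P_{jk}\le\log\alpha+\alpha(re^r-\gamma+\kappa)=\log\alpha+\alpha(e^r-e^{-r})r .
\]
By \eqref{radius}, $\alpha(e^r-e^{-r})=1-\lambda$, which proves the inequality. Equality means that $\bm T$ has zero diagonal and entries in $\{0,-1\}$. As $\bm T$ is symmetric with rows of norm one, this says that $-\bm T$ is a matching matrix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\X$ minimize $F$. Since $E$ is invariant under translations, $\X$ is centered, that is, $\one^\top\X=\bm 0$. Choose a $d$-dimensional subspace of $\one^\perp$ that contains the columns of $\X$. Let $\bm T$ be the identity on this subspace and minus the identity on its orthogonal complement. Because $K=2d$, this matrix satisfies the assumptions of Lemma \ref{lem:entropy}. The matrix \eqref{test} obeys $\bm P\X=\alpha(e^r-e^{-r})\X=(1-\lambda)\X$, and hence
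\[
\frac12\sum_{j,k}P_{jk}\|\x_j-\x_k\|^2=\langle\X,(\bm I_K-\bm P)\X\rangle=\lambda\|\X\|_F^2 .
\]
This term cancels the weight decay in the bound of Lemma \ref{lem:scaling}(2). We obtain
\begin{equation}\label{chain}
F(\X)\ge-\frac1K\sum_{j,k}P_{jk}\log P_{jk}\ge F^\star .
\end{equation}
A regular cross-polytope of radius $\sqrt r$ has $a_k^2=\alpha e^r$ for all $k$, so its value is $-\log(\alpha e^r)+\lambda r=F^\star$. Thus it is a minimizer, and both inequalities in \eqref{chain} are equalities.

It follows that $-\bm T$ is a matching matrix and that $\bm P=\bm S(\X)$. From $g(\x_j-\x_k)=P_{jk}/\sqrt{P_{jj}P_{kk}}$, we see that $\|\x_j-\x_k\|^2$ equals $4r$ for matched pairs and $2r$ for all other pairs $j\ne k$. A centered configuration with these distances is a regular cross-polytope of radius $\sqrt r$.

The lift of this configuration has a constant bias, so Theorem \ref{thm1}(3) settles the case $\lambda_{\bm b}=0$. Choosing $\bm b=\bm 0$ shows that $\min f=F^\star$ also for $\lambda_{\bm b}>0$. In that case Lemma \ref{lem:reduce} forces $\bm b=\bm 0$, so every minimizer is also a minimizer for $\lambda_{\bm b}=0$.

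Finally, let $\lambda\ge1$. With $\bm P=\frac1K\one\one^\top$, Lemma \ref{lem:scaling}(2) gives $F(\X)\ge\log K=F(\bm 0)$ for centered $\X$. Equality requires $\bm S(\X)=\bm P$, that is, $\X=\bm 0$. The statement about $f$ follows as above.
\end{proof}

\section{Proof of Theorem \ref{thm3}}

Let $\mathcal R=\{\sqrt{2m}:m\in\mathbb Z,\ m\ge m_0\}$ be the set of lengths of nonzero vectors of $\Lambda$, where $m_0=1$ for $d=8$ and $m_0=2$ for $d=24$. We use the following published result.

\begin{proposition}[{\cite[Theorem 1.9, Proposition 6.1 and Lemma 6.2]{CKMRV}}]\label{prop:magic}
There are real radial Schwartz functions $p_\rho$, $\rho>0$, with the following properties.
\begin{enumerate}
\item[(a)] We have $p_\rho\le g$ and $\widehat p_\rho\ge0$. Moreover, $p_\rho=g$ on $\Lambda_\rho\setminus\{\bm 0\}$ and $\widehat p_\rho=0$ on $\Lambda_\rho^*\setminus\{\bm 0\}$.
\item[(b)] The map $(\rho,\x)\mapsto p_\rho(\x)$ is continuous. If $\x\ne\bm 0$ and $\rho^{1/d}\|\x\|\notin\mathcal R$, then $p_\rho(\x)<g(\x)$.
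\end{enumerate}
\end{proposition}

Explicitly, $p_\rho(\x)$ is the generating function (1.6) of \cite{CKMRV}, evaluated at $\tau=i\rho^{-2/d}/(2\pi)$ and at the point $\rho^{1/d}\x$. We put $A_\rho=1-p_\rho(\bm 0)$ and $B_\rho=\widehat p_\rho(\bm 0)$.

\begin{lemma}\label{lem:theta}
We have $B_\rho=\theta'(\rho)>0$ and $A_\rho=\theta(\rho)-\rho\theta'(\rho)>0$. The function $\varphi$ is strictly convex, and $\varphi'$ maps $(0,\infty)$ onto itself.
\end{lemma}

\begin{proof}
Poisson summation over $\Lambda_t$ and Proposition \ref{prop:magic}(a) give $\theta(t)\ge A_\rho+B_\rho t$ for all $t>0$, with equality at $t=\rho$. This line is therefore tangent to $\theta$ at $\rho$, which gives both formulas. Termwise differentiation shows that $\theta'>0$. It also shows that
\[
\frac{\theta(\rho)}\rho=(2\pi)^{d/2}\sum_{\bm\xi\in\Lambda^*}e^{-2\pi^2\rho^{2/d}\|\bm\xi\|^2}
\]
has a negative derivative, so $A_\rho>0$. At each $\rho$, the strictly convex function $t\log(A_\rho+B_\rho t)$ touches $\varphi$ from below. Hence $\varphi$ is strictly convex. Finally, $\varphi'=\log\theta+\rho\theta'/\theta$ tends to $0$ as $\rho\to0$ and to $\infty$ as $\rho\to\infty$.
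\end{proof}

Let $\Pi(s)=\max_{\rho\ge0}(s\rho-\varphi(\rho))$. The maximum is attained only at $\varrho(s)$, so $\Pi$ is continuously differentiable with $\Pi'=\varrho$. For $s\le0$ we have $\Pi(s)=0$. For $s>0$ and $\rho=\varrho(s)$,
\begin{equation}\label{legendre}
s=\log\theta(\rho)+\frac{\rho B_\rho}{\theta(\rho)},\qquad\Pi(s)=\frac{\rho^2B_\rho}{\theta(\rho)} .
\end{equation}
With $s_0(\z)=\nu-\mu\|\z\|^2$ and $\z_k=K^{-1/d}\x_k$, the definitions give
\begin{equation}\label{dual}
e(\mu)=\nu-\int\Pi(s_0(\z))\,d\z,\qquad F(\X)=\nu+E(\X)-\frac1K\sum_ks_0(\z_k).
\end{equation}

Let $s:\R^d\to\R$ be continuous, with $\{s>0\}$ bounded. Tile $\R^d$ by a grid of half-open cubes of side $\delta$, and let $\mathcal Q$ be the finite set of cubes $Q$ with $s_Q:=\sup_Qs>0$. For $Q\in\mathcal Q$, put
\[
\rho_Q=\varrho(s_Q),\qquad\alpha_Q=\theta(\rho_Q)^{-1/2},\qquad I_Q=\{k:\z_k\in Q\}.
\]
With $\bm a=\bm a(\X)$, define
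\begin{equation}\label{defect}
G_\delta(\X)=\frac1K\sum_{Q\in\mathcal Q}\Big(A_{\rho_Q}\sum_{k\in I_Q}(a_k-\alpha_Q)^2+\sum_{\substack{j,k\in I_Q\\j\ne k}}a_ja_k(g-p_{\rho_Q})(\x_j-\x_k)\Big).
\end{equation}
All terms in this sum are nonnegative.

\begin{proposition}\label{prop:lower}
Fix $s$ and $\delta$. As $K\to\infty$, uniformly in $\X\in\R^{K\times d}$,
\[
E(\X)-\frac1K\sum_ks(\z_k)\ge G_\delta(\X)-\delta^d\sum_{Q\in\mathcal Q}\Pi(s_Q)-o(1).
\]
\end{proposition}

\begin{proof}
By \eqref{scaling}, $K$ times the left side equals
\[
\sum_{j,k}a_ja_kg(\x_j-\x_k)-\sum_k\big(1+2\log a_k+s(\z_k)\big).
\]
Discard the terms with $j\ne k$ unless both indices belong to the same $I_Q$. An index outside all $I_Q$ has $s(\z_k)\le0$, so it contributes at least $a_k^2-1-2\log a_k\ge0$.

Fix $Q\in\mathcal Q$, and omit the subscripts of $\rho,\alpha,p,A,B$. Let $l=\delta K^{1/d}$, and let $C$ be the cube of side $l+2\sqrt l$ concentric with $K^{1/d}Q$. Since $p$ is integrable with integral $B$,
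\[
\int_Cp(\x_k-\x)\,d\x=B+o(1)\ \text{ uniformly for }k\in I_Q,\qquad\iint_{C\times C}p(\x-\x')\,d\x\,d\x'=B\delta^dK+o(K).
\]
Because $\widehat p\ge0$, the kernel $p(\x-\x')$ has nonnegative energy on the signed measure with mass $a_k$ at $\x_k$, $k\in I_Q$, and density $-\rho\alpha$ on $C$. Expanding this energy, and using $a_k\le1$ and \eqref{legendre}, we get
\[
\sum_{j,k\in I_Q}a_ja_kp(\x_j-\x_k)\ge2\rho\alpha B\sum_{k\in I_Q}a_k-\Pi(s_Q)\delta^dK-o(K).
\]
Write $g=p+(g-p)$ and recall that $(g-p)(\bm 0)=A$. The contribution of $Q$ is then at least
\[
\sum_{k\in I_Q}\omega(a_k)+\sum_{\substack{j,k\in I_Q\\j\ne k}}a_ja_k(g-p)(\x_j-\x_k)-\Pi(s_Q)\delta^dK-o(K),
\]
where $\omega(a)=Aa^2+2\rho\alpha Ba-1-2\log a-s_Q$. From $A+\rho B=\alpha^{-2}$ and \eqref{legendre}, we find $\omega(\alpha)=\omega'(\alpha)=0$. Since $\omega''\ge2A$, it follows that $\omega(a)\ge A(a-\alpha)^2$. Summing over $\mathcal Q$ completes the proof.
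\end{proof}

A small value of $G_\delta$ forces most short distances to be close to lattice distances. The next lemma shows that such a configuration is either close to $\Lambda$ or too sparse. A family of points is \emph{$\eta$-admissible} if the distance between any two members with different indices is within $\eta$ of $\mathcal R$.

\begin{lemma}\label{lem:rigid}
For each $R\ge1$ there is $c>0$ such that, for all $\varepsilon,\sigma\in(0,1)$, there are $L>0$ and $\eta\in(0,1)$ with the following property. Let an $\eta$-admissible family of $m$ points lie in a closed cube $C$ of side $L$. Let $m'$ count the members that are not $(R,\varepsilon)$-regular or that lie within distance $R$ of $\partial C$. Then
\[
m+cm'\le(1+\sigma)L^d .
\]
\end{lemma}

\begin{proof}
First take a nonempty set $\mathcal S\subset C$ with all distances in $\mathcal R$, and translate so that $\bm 0\in\mathcal S$. The points of $\mathcal S$ have even squared norms and integer inner products. Hence they generate an even lattice $\Gamma$, possibly of rank less than $d$.

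Call a point of $\mathcal S$ \emph{perfect} if $\Gamma$ is isometric to $\Lambda$, the point has distance more than $R+2$ from $\partial C$, and all points of $\Gamma$ within distance $R+2$ of it belong to $\mathcal S$. Let $M$ be the number of points of $\Lambda$ of norm at most $R+2$, and put $c=\min\{1/3,1/M\}$. We claim that for large $L$,
\begin{equation}\label{exact}
\#\mathcal S+c\,\#\{\text{imperfect points}\}\le(1+\sigma)L^d .
\end{equation}
This is clear whenever $\#\mathcal S\le\frac34L^d$.

Choose $T$, depending only on $d$, such that a $\sqrt2$-separated subset of a hyperplane has at most $T^d/2$ points in any cube of side $T$. Suppose that the vectors of $\Gamma$ of length at most $T\sqrt d$ do not span $\R^d$. Then the part of $\mathcal S$ in any cube of side $T$ lies in a hyperplane. Covering $C$ by such cubes gives $\#\mathcal S\le\frac34L^d$ for large $L$.

Otherwise $\Gamma$ has full rank and covering radius at most $d^{3/2}T$. Let $C'$ be the cube of side $L+4$ concentric with $C$. Adding the volumes of Voronoi cells gives
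\begin{equation}\label{voronoi}
\#(\Gamma\cap C')\le\big(L^d+O(L^{d-1})\big)/\covol(\Gamma).
\end{equation}
The number $\covol(\Gamma)^2$ is a positive integer. If it is at least $2$, then again $\#\mathcal S\le\frac34L^d$. The same bound holds if $d=24$ and $\Gamma$ contains a vector $\bm\xi$ of length $\sqrt2$, because $\mathcal S$ and $\mathcal S+\bm\xi$ are then disjoint subsets of $\Gamma\cap C'$.

In the remaining case, $\Gamma$ is even and unimodular, and it has no roots if $d=24$. Hence it is isometric to $\Lambda$ \cite[Chapters 12 and 16]{CS}. There are $O(L^{d-1})$ points of $\mathcal S$ within $R+2$ of $\partial C$. Every other imperfect point is within $R+2$ of a point of $(\Gamma\cap C)\setminus\mathcal S$, and each such vacancy accounts for at most $M$ of them. So the left side of \eqref{exact} is at most $\#(\Gamma\cap C)+O(L^{d-1})$, and \eqref{voronoi} proves the claim. The implied constants depend only on $d$ and $R$.

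Now fix $L$ for which \eqref{exact} holds. For $\eta<1$, the $\eta$-admissible families in $C$ have bounded size. The set $\mathcal R$ is closed. By compactness, if $\eta$ is small enough, each such family can be moved to a set $\mathcal S\subset C$ as above, with each point moving by at most $\varepsilon/2$. A member that moves to a perfect point is $(R,\varepsilon)$-regular and has distance more than $R$ from $\partial C$. The lemma therefore follows from \eqref{exact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We use the notation above with $s=s_0$, except in the proof of part 2.

\emph{Part 1.} The upper Riemann sum $\delta^d\sum_Q\rho_Q$ of $\rho_\mu$ exceeds $1$ and tends to $1$ as $\delta\to0$. Put $l=\delta K^{1/d}$. In each cube $K^{1/d}Q$, $Q\in\mathcal Q$, take the points of $\Lambda_{\rho_Q}$ at distance at least $\sqrt l$ from the boundary. This cube receives $(\rho_Q\delta^d+o(1))K$ points. For large $K$ there are at least $K$ points in total, and we keep $K$ of them.

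Set $\bm u_k=\bm v_{k,i}=\x_k$ and $b_k=-\frac12\|\x_k\|^2$. The loss of a class $k\in I_Q$ is
\[
\log\sum_jg(\x_j-\x_k)\le\log\big(\theta(\rho_Q)+Ke^{-l/2}\big).
\]
Also $\|\bm b\|^2=O(K^{1+4/d})$, so the bias penalty tends to zero. Hence
\[
\limsup_{K\to\infty}\min f\le\delta^d\sum_{Q\in\mathcal Q}\rho_Q\Big(\log\theta(\rho_Q)+\mu\sup_{\z\in Q}\|\z\|^2\Big),
\]
and the right side tends to $e(\mu)$ as $\delta\to0$.

From now on, $\X$ comes from a global minimizer. Lemma \ref{lem:reduce}, equation \eqref{dual} and Proposition \ref{prop:lower} give
\[
\min f\ge F(\X)\ge\nu-\delta^d\sum_{Q\in\mathcal Q}\Pi(s_Q)+G_\delta(\X)-o(1).
\]
As $\delta\to0$, the first two terms on the right tend to $e(\mu)$. This proves part 1, and it also shows that
\begin{equation}\label{small}
F(\X)\to e(\mu),\qquad\lim_{\delta\to0}\limsup_{K\to\infty}G_\delta(\X)=0 .
\end{equation}

\emph{Part 2.} Let $\psi$ be bounded and continuous. Apply Proposition \ref{prop:lower} with $s=s_0+t\psi$, drop the nonnegative term $G_\delta$, and let $K\to\infty$ and then $\delta\to0$. By \eqref{dual} and \eqref{small},
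\[
\limsup_{K\to\infty}\frac tK\sum_k\psi(\z_k)\le\int\big(\Pi(s_0+t\psi)-\Pi(s_0)\big)=t\int\psi\rho_\mu+o(t).
\]
Letting $t\to0$ from both sides gives $\frac1K\sum_k\psi(\z_k)\to\int\psi\rho_\mu$.

\emph{Part 3.} We may assume $R\ge1$ and $\varepsilon<1$. Fix $\sigma\in(0,1)$, and take $c,L,\eta$ from Lemma \ref{lem:rigid} for the parameters $2R$, $\varepsilon/2$ and $\sigma$. Choose a closed ball $\Omega\subset\{\rho_\mu>0\}$ with $\int_\Omega\rho_\mu>1-\sigma$. Let $\mathcal Q'$ consist of the cubes that meet $\Omega$. The densities $\rho_Q$, $Q\in\mathcal Q'$, lie in a compact subinterval of $(0,\infty)$ that does not depend on $\delta$.

For $Q\in\mathcal Q'$, consider the points $\bm\xi_j=\rho_Q^{1/d}\x_j$. Fill the cube $(\rho_QK)^{1/d}Q$ with disjoint half-open cubes of side $L$, called cells, leaving a boundary layer of width less than $L$. A class in this layer has $\z_k$ within $O(K^{-1/d})$ of $\partial Q$. By part 2, for fixed $\delta$ and large $K$, the cells of all $Q\in\mathcal Q'$ together contain at least $(1-2\sigma)K$ classes.

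Call a class $k$ in a cell \emph{defective} if $a_k<\alpha_Q/2$, or if the same cell contains a class $j\ne k$ with $a_j\ge\alpha_Q/2$ and $\operatorname{dist}(\|\bm\xi_j-\bm\xi_k\|,\mathcal R)>\eta$. By Proposition \ref{prop:magic}(b), the inequality $A_\rho>0$ and compactness, $g-p_\rho$ has a positive lower bound on
\[
\big\{\x:\ \rho^{1/d}\|\x\|\le L\sqrt d,\ \operatorname{dist}(\rho^{1/d}\|\x\|,\mathcal R)\ge\eta\big\},
\]
uniformly for $\rho$ in our interval. Thus each defective class contributes its own term of size at least $c'$ to $KG_\delta(\X)$ in \eqref{defect}. Here $c'>0$ is independent of $\delta$ and $K$.

The classes of a cell that are not defective form an $\eta$-admissible family, so their number is at most a constant $M'$ depending on $L$. The cells with a defective class therefore contain at most $(M'+1)KG_\delta(\X)/c'$ classes. By \eqref{small}, this is at most $\sigma K$ if $\delta$ is small and $K$ is large.

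The remaining cells hold $\eta$-admissible families and contain at least $(1-3\sigma)K$ classes. For small $\delta$, their total volume is at most $K\delta^d\sum_Q\rho_Q\le(1+\sigma)K$. Summing Lemma \ref{lem:rigid} over these cells gives
\[
c\sum m'\le\big((1+\sigma)^2-(1-3\sigma)\big)K\le6\sigma K .
\]
A class in one of these cells that is not counted by $m'$ has distance more than $2R$ from the boundary of its cell. It is therefore $(2R,\varepsilon/2)$-regular in the whole family $(\rho_Q^{1/d}\x_j)_{j=1}^K$.

As $\delta\to0$, the ratio $\rho_\mu(\z)/\rho_Q$ tends to $1$ uniformly for $\z\in Q\in\mathcal Q'$. So for small $\delta$, such a class has $\rho_\mu(\z_k)>0$ and is $(R,\varepsilon)$-regular in $(\rho_\mu(\z_k)^{1/d}\x_j)_{j=1}^K$; it suffices to restrict $\iota$ to the indices with $\|\iota(j)\|\le2R+1$. For large $K$, there are thus at most $(3+6/c)\sigma K$ exceptional classes. Since $c$ does not depend on $\sigma$, part 3 follows.
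\end{proof}

\section{Proof of Theorem \ref{thm4}}

The midpoint of two unit vectors does not lie on the sphere, so Lemma \ref{lem:reduce} needs a replacement.

\begin{lemma}\label{lem:mid}
Let $\bm w_k,\bm h_k$ be unit vectors with $\langle\bm w_k,\bm h_k\rangle\ge0$ for $k\in[K]$. Write $\frac12(\bm w_k+\bm h_k)=c_k\bm m_k$ with $\|\bm m_k\|=1$ and $0<c_k\le1$. Then
\[
\langle\bm w_j-\bm w_k,\bm h_j-\bm h_k\rangle\le c_jc_k\|\bm m_j-\bm m_k\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\bm\delta_k=\frac12(\bm w_k-\bm h_k)$ and $s_k=\|\bm\delta_k\|$. Then $c_k^2+s_k^2=1$ and $s_k\le c_k$. The identity $(c_j-c_k)(c_j+c_k)=(s_k-s_j)(s_j+s_k)$ gives $|c_j-c_k|\le|s_j-s_k|\le\|\bm\delta_j-\bm\delta_k\|$. The claim follows, because its left side equals
\[
\|c_j\bm m_j-c_k\bm m_k\|^2-\|\bm\delta_j-\bm\delta_k\|^2=c_jc_k\|\bm m_j-\bm m_k\|^2+(c_j-c_k)^2-\|\bm\delta_j-\bm\delta_k\|^2 .\qedhere
\]
\end{proof}

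\begin{proposition}[{\cite[Theorem 1.2 and Sections 4--7]{CK}}]\label{prop:ck}
Let $\mathcal C$ be as in Theorem \ref{thm4}, and put $\Theta=\frac1K\sum_{\x,\x'\in\mathcal C}e^{\beta(\langle\x,\x'\rangle-1)}$.
\begin{enumerate}
\item[(a)] There are a polynomial $p$ and a number $p_0\ge0$ such that $p(t)\le e^{\beta(t-1)}$ on $[-1,1]$, the kernel $p(\langle\x,\x'\rangle)-p_0$ is positive semidefinite on the unit sphere, and $1-p(1)+Kp_0=\Theta$.
\item[(b)] Among $K$-point subsets of the sphere, $\mathcal C$ minimizes the pair energies with kernels $(1+\langle\x,\x'\rangle)^m$, $m=0,1,\dots$, and $e^{\beta\langle\x,\x'\rangle}$. Every minimizer of the last energy is sharp with the same inner products as $\mathcal C$, or is a $600$-cell, respectively.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm4}]
Let $\lambda_{\bm b}=0$. For a matrix $\bm M$ with unit rows $\bm m_k^\top$, the choice $\bm w_k=\bm h_{k,i}=\bm m_k$ and $b_k=\log a_k(\sqrt\beta\bm M)$ has the value $E(\sqrt\beta\bm M)$. By Lemma \ref{lem:scaling}(1), the minimum of \eqref{sphere} is therefore less than $\mathcal E(\bm 0)=\log K$.

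Take a global minimizer. One exists, because the differences $b_j-b_k$ are bounded on sublevel sets. The $\bm w_k$ are not all equal, since otherwise the loss would be at least $\log K$. Hence the convex function
\[
\bm h\mapsto\log\sum_je^{\beta\langle\bm w_j-\bm w_k,\bm h\rangle+b_j-b_k}
\]
is strictly decreasing in the direction $\bm w_k$. Its minimizers over the unit ball form a convex subset of the sphere, so there is only one, say $\bm h_k$. Thus $\bm h_{k,i}=\bm h_k$ for all $i$. Moreover $\langle\bm w_k,\bm h_k\rangle\ge0$, since otherwise reflecting $\bm h_k$ in $\bm w_k^\perp$ would decrease the function.

Put $D_{jk}=\frac\beta2\langle\bm w_j-\bm w_k,\bm h_j-\bm h_k\rangle$, and take $c_k$ and $\bm m_k$ from Lemma \ref{lem:mid}. By Lemmas \ref{lem:scaling} and \ref{lem:mid}, the loss is at least $\mathcal E(\bm D)\ge E(\sqrt\beta\bm M)$. The last value is attainable, so equality holds. Strict monotonicity then gives $D_{jk}=\frac\beta2\|\bm m_j-\bm m_k\|^2$ for all $j,k$. Since $\bm D\ne\bm 0$, each $k$ has an index $j$ with $\bm m_j\ne\bm m_k$, and Lemma \ref{lem:mid} forces $c_k=1$. This means $\bm h_k=\bm w_k$, which proves part 1.

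For part 2, let $a_k>0$ with $a_1\cdots a_K=1$. Proposition \ref{prop:ck}(a) and the inequality of arithmetic and geometric means give
\[
\frac1K\sum_{j,k}a_ja_ke^{\beta(\langle\bm w_j,\bm w_k\rangle-1)}\ge\frac{1-p(1)}K\sum_ka_k^2+\frac{p_0}K\Big(\sum_ka_k\Big)^2\ge\Theta .
\]
Equality throughout requires all $a_k=1$. By \eqref{energy}, the minimum of \eqref{sphere} is at least $\log\Theta$. On the other hand, placing $\bm w_k=\bm h_{k,i}$ at the points of $\mathcal C$ with $\bm b=\bm 0$ gives a loss of at most $\log\Theta$, by concavity of the logarithm. So this choice is optimal, and the same argument applies to every configuration named in the theorem.

At any minimizer, the vector $\bm a(\sqrt\beta\bm W)$ is therefore constant. The equality case of Lemma \ref{lem:scaling}(3) shows that $\bm b$ is constant too. Moreover, the $\bm w_k$ have the same energy as $\mathcal C$ for the kernel $e^{\beta t}=e^{-\beta}\sum_m\beta^m(1+t)^m/m!$. The inequalities in Proposition \ref{prop:ck}(b) extend by continuity to families with repeated points, so the two energies agree for every kernel $(1+t)^m$. Dividing by $2^m$ and letting $m\to\infty$ shows that the $\bm w_k$ are distinct. Proposition \ref{prop:ck}(b) now identifies them.

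Finally, penalizing or removing the bias cannot lower the minimum, and it does not change the objective at $\bm b=\bm 0$. The minimizers in those cases are therefore the ones above with $\bm b=\bm 0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Alcala} J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule, and Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

\bibitem{BRR} K. J. B\"or\"oczky, D. Radchenko, and J. P. G. Ramos. A quantitative stability result for the sphere packing problem in dimensions 8 and 24. \emph{J. Reine Angew. Math.}, 2024.

\bibitem{CCV} A. Cohen, H. Cohn, and M. Viazovska. The stealthiest particle configurations in 8 and 24 dimensions. arXiv:2609.03121, 2026.

\bibitem{CdCI} H. Cohn and M. de Courcy-Ireland. The Gaussian core model in high dimensions. \emph{Duke Math. J.}, 167:2417--2455, 2018.

\bibitem{CE} H. Cohn and N. Elkies. New upper bounds on sphere packings I. \emph{Ann. of Math.}, 157:689--714, 2003.

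\bibitem{CK} H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. \emph{J. Amer. Math. Soc.}, 20:99--148, 2007.

\bibitem{CKMRV} H. Cohn, A. Kumar, S. D. Miller, D. Radchenko, and M. Viazovska. Universal optimality of the $E_8$ and Leech lattices and interpolation formulas. \emph{Ann. of Math.}, 196:983--1082, 2022.

\bibitem{CS} J. H. Conway and N. J. A. Sloane. \emph{Sphere Packings, Lattices and Groups}. Springer, third edition, 1999.

\bibitem{FP} M. Faulhuber and P. Petersen. Uniqueness of the hexagonal lattice's universal optimality. arXiv:2611.06278, 2026.

\bibitem{Feydy} J. Feydy, T. S\'ejourn\'e, F.-X. Vialard, S. Amari, A. Trouv\'e, and G. Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. In \emph{AISTATS}, 2019.

\bibitem{GrS} R. L. Graham and N. J. A. Sloane. Penny-packing and two-dimensional codes. \emph{Discrete Comput. Geom.}, 5:1--11, 1990.

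\bibitem{GS} S. Gu and Y. Shen. Geometric analysis of unconstrained feature models with $d=K$. arXiv preprint, July 2024.

\bibitem{Jiang} J. Jiang, J. Zhou, P. Wang, Q. Qu, D. G. Mixon, C. You, and Z. Zhu. Generalized neural collapse for a large number of classes. In \emph{ICML}, 2024. arXiv:2310.05351.

\bibitem{Liu} W. Liu, L. Yu, A. Weller, and B. Sch\"olkopf. Generalizing and decoupling neural collapse via hyperspherical uniformity gap. In \emph{ICLR}, 2023. arXiv:2303.06484.

\bibitem{Loj} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, pages 115--117. Universit\`a di Bologna, 1984.

\bibitem{LS} J. Lu and S. Steinerberger. Neural collapse under cross-entropy loss. \emph{Appl. Comput. Harmon. Anal.}, 59:224--241, 2022.

\bibitem{MO} A. W. Marshall and I. Olkin. Scaling of matrices to achieve specified row and column sums. \emph{Numer. Math.}, 12:83--90, 1968.

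\bibitem{MPP} D. G. Mixon, H. Parshall, and J. Pi. Neural collapse with unconstrained features. \emph{Sampl. Theory Signal Process. Data Anal.}, 20:11, 2022.

\bibitem{Tri} OpenAI. Universal optimality of the triangular lattice. Preprint, \url{github.com/openai/math}, September 2026.

\bibitem{PHD} V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{Proc. Natl. Acad. Sci. USA}, 117:24652--24663, 2020.

\bibitem{Shi} L. Shi, G. Zhang, H. Zhen, J. Fan, and J. Yan. Understanding and generalizing contrastive learning from the inverse optimal transport perspective. In \emph{ICML}, 2023.

\bibitem{Sinkhorn} R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.}, 35:876--879, 1964.

\bibitem{Zhu} Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, and Q. Qu. A geometric analysis of neural collapse with unconstrained features. In \emph{NeurIPS}, 2021.

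\end{thebibliography}

\end{document}
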